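# Design of Minimum-Error Linear Features for Two Gaussian Classes in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This article will show how to choose $k$ linear features that nearly minimize the Bayes error between two Gaussian classes with arbitrary means, covariance matrices and priors. I will give a deterministic algorithm whose error exceeds the global minimum by at most $\varepsilon$. Its running time is polynomial in the input length and in $1/\varepsilon$, with an exponent that does not depend on $k$. The same algorithm finds $k$ features whose total variation distance is within a factor $1-\varepsilon$ of the largest possible. The proof derives equilibrium equations for a nearly optimal subspace and encodes them in a polynomial system with logarithmically many variables and polynomially many critical points.

**Keywords: linear feature extraction, heteroscedastic discriminant analysis, Bayes error, quadratic classifier, total variation distance, fully polynomial approximation scheme.**

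## 1 Introduction

Take two Gaussian classes on $\mathbb R^d$ with priors $\pi_0,\pi_1$. A subspace $V$ of linear features gives projected densities $p_0,p_1$, and the best classifier on these features has error
$$\operatorname{err}(V)=\int\min(\pi_0p_0,\pi_1p_1).$$
The *feature extraction problem* is to minimize $\operatorname{err}(V)$ subject to $\dim V=k$. When the covariance matrices agree, Fisher's direction solves it. When both means and covariance matrices differ, the objective has no closed form, and a grid over all subspaces has size exponential in $k(d-k)$.

The results are summarized below.

I will show that the problem can be solved to additive error $\varepsilon$ in fully polynomial time, for every $k$. No assumption is made on condition numbers, eigenvalue gaps or the distance between the means. I will then extend the result to a multiplicative guarantee for the total variation distance.

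I will first review what is known about the problem.

## 2 Long-standing Problems in Feature Extraction

### 2.1 The Solved Cases

For a single feature, the search reduces to a one-parameter family of directions (Anderson and Bahadur, 1962; Peterson and Mattson, 1966). For equal means, generalized eigenvectors maximize the standard divergences (Kadota and Shepp, 1967; Dwivedi et al., 2022).

### 2.2 The General Case

Guseman, Peters and Walker (1975) studied direct minimization of the misclassification probability over $k$ linear features and derived first-order conditions. Much subsequent work replaces the error by a surrogate, such as the Bhattacharyya or Chernoff distance, and uses an approximate formula or local search (Fukunaga, 1990; Loog and Duin, 2004; Rueda and Herrera, 2008).

Bajović, Sinopoli and Xavier (2011) optimize the Kullback–Leibler and Chernoff criteria globally for $k=1$ and proceed greedily for $k>1$. Chen and Kortje (2024) give two constructions for the Kullback–Leibler criterion, each intended for a different regime. I know of no earlier fully polynomial scheme for the Bayes error with $k$ as part of the input.

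### 2.3 Sources of the Methods

Several ideas below come from other subjects. The equilibrium equations resemble the interpolation conditions of optimal model reduction (Gugercin et al., 2008). The factorization in Section 7.2 is a local form of one due to Dijksma et al. (2000). Recovering a matrix from a low-rank commutator is the displacement method (Kailath and Sayed, 1995). Section 6.1 adapts to weighted degrees a perturbation used by Hanzon and Jibetean (2003).

## 3 Theory of Gaussian Feature Extraction

### 3.1 Orders of Magnitude

Let $\varepsilon\le1/10$ and $n=\lceil\log_2(d/\varepsilon)\rceil$. The goal is time $2^{O(n)}$, apart from polynomial dependence on the input length.

A quantity is *moderate* if its modulus is at most $2^{O(n)}$, and *substantial* if its modulus is at least $2^{-O(n)}$. An error is *negligible*, written $\approx$, if it can be made at most $2^{-Cn}$, for any prescribed constant $C$, by enlarging constants in the construction. Accuracies are fixed from the last step backward.

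I will use two elementary facts.

**Interpolation.** Let $f$ be holomorphic and moderate on a disc of radius $r$. Take $N$ equally spaced nodes on a segment of length comparable to $r$, within $r/8$ of the center. Within $r/4$ of the center, Hermite's formula bounds the interpolation error by $2^{O(n)}(3/7)^N$, and the Lagrange polynomials are at most $2^{O(N)}$. Thus $O(n)$ values determine $f$ there up to negligible error.

**Removal of boundary growth.** Let $f$ be holomorphic on a disc of substantial and moderate radius, with $|f(t)|\le2^{O(n)}|\operatorname{Im}t|^{-3}$. Then $f$ is moderate on any concentric disc that is smaller by a fixed factor. This is the sub-mean inequality for $\log|f|$.

### 3.2 A Normal Form

After an affine transformation, the classes are $N(-\delta,I-E)$ and $N(\delta,I+E)$, where $E=\operatorname{diag}(e_i)$ and $|e_i|<1$. These coordinates can be computed to any required number of bits in polynomial time.

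For an orthonormal basis $W$ of $V$, put
$$A=W^TEW,\qquad m=W^T\delta,\qquad R_s=(I-sA)^{-1},\qquad \ell=\tfrac12\log(p_1/p_0).$$
Gaussian integration gives, for imaginary $s$,
$$H(s):=\int\sqrt{p_0p_1}\,e^{s\ell}
=\frac{\det(I-A)^{(1+s)/4}\det(I+A)^{(1-s)/4}}{\det(I-sA)^{1/2}}\;e^{-(1-s^2)m^TR_sm/2}.\tag{1}$$

Two cases are immediate. If $|\delta|^2\ge4n$, the feature $\delta^Tx$ has error at most $e^{-n}$. If the $k$ smallest numbers $1-e_i^2$ have product at most $\varepsilon^4$, the corresponding coordinates have error at most $H(0)\le\varepsilon$.

Assume that neither case occurs. Since $A^2\preceq W^TE^2W$, the numbers $1-\|E\|$, $\det(I-A^2)$ and $H(0)$ are then substantial for every $V$.

Append $4k+4$ coordinates with $e_i=\delta_i=0$. They only add noise to features, so the optimum is unchanged, and deleting them from a solution cannot increase its error. Now perturb the parameters to rationals, changing each class by at most $\varepsilon$ in total variation and preserving the preceding bounds. This can be done so that:

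- all $|e_i|$, $|\delta_i|$ and $|e_i-e_j|$ with $i\ne j$ are at least a substantial number $\Delta$;
- at least $2k+2$ of the $e_i$ have each sign.

An approximate eigenvector of $E$ must now be close to a coordinate vector. Hence
$$|(E-t)u|+|\delta^Tu|\ \text{ is substantial for all real $t$ and unit vectors $u$.}\tag{2}$$

### 3.3 A Smoothed Risk

Define
$$\mathcal E(\theta)=\int\min(e^\theta p_0,e^{-\theta}p_1)=\frac1\pi\int\frac{H(iu)e^{-iu\theta}}{1+u^2}\,du.$$
This function is 1-Lipschitz and takes values in $[0,1]$. With $\theta_0=\frac12\log(\pi_0/\pi_1)$, we have $\operatorname{err}(V)=\sqrt{\pi_0\pi_1}\,\mathcal E(\theta_0)$.

Let $T$ be a power of two of order $\varepsilon^{-2}$, and let $K\ge0$ be the Fejér density with Fourier transform $(1-|u|/T)_+$. The *smoothed risk*
$$\mathcal R(V)=\int\mathcal E(\theta_0+x)K(x)\,dx+\varepsilon H(0)$$
is within $O(\varepsilon)$ of $\mathcal E(\theta_0)$. It suffices to minimize $\mathcal R$ within $O(\varepsilon)$.

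Define the linear functional
$$\langle f\rangle=\frac1\pi\int f(iu)H(iu)e^{-iu\theta_0}(1-|u|/T)_+\,du+\varepsilon H(0)f(0).$$
For a polynomial $q$, put $\mathbb E_sq=H(s)^{-1}\int q\sqrt{p_0p_1}e^{s\ell}$. This is a complex Gaussian expectation with mean $R_s(s-A)m$ and covariance $(I-A^2)R_s$. Fourier inversion gives
$$p_q(v):=\langle e^{sv}\mathbb E_sq\rangle=\int q\sqrt{p_0p_1}\,\bigl(2K(\ell+v-\theta_0)+\varepsilon\bigr).\tag{3}$$
In particular, $p_q(v)\ge\varepsilon H(0)\mathbb E_0q$ when $q\ge0$.

### 3.4 The Bandwidth of a Subspace

In an eigenbasis of $A$, with eigenvalues $a_j$,
$$\mathcal L(u):=\log\frac{H(0)}{|H(iu)|}=\frac14\sum_j\log(1+u^2a_j^2)+\frac12\sum_j\frac{m_j^2(1-a_j^2)u^2}{1+u^2a_j^2}.$$
This function increases for $u\ge0$ and satisfies $\mathcal L(2u)\le4\mathcal L(u)$ and $\mathcal L(1)=O(n)$.

For a constant $C\ge1$, the *bandwidth* $U$ is the least power of two in $[1,T]$ with $\mathcal L(U)\ge Cn$, or $T$ if there is none. Thus
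$$\mathcal L(U)=O(n),\qquad |H(iu)|\le e^{-Cn}\quad\text{for }U<|u|\le T.\tag{4}$$

Put $\tau=\operatorname{tr}AR_{iU}$, choose a real $\kappa$ within $1/U$ of $\operatorname{Re}\tau$, and define $D(s)=e^{\kappa s}\det(I-sA)$. With $v_j=(s-iU)a_j/(1-iUa_j)$,
$$\frac{D(s)}{D(iU)}=e^{(\kappa-\tau)(s-iU)}\prod_j(1-v_j)e^{v_j}.\tag{5}$$
We have $|(1-v)e^v|\le e^{|v|^2/2}$ and $U\operatorname{Im}\tau=\sum_jU^2a_j^2/(1+U^2a_j^2)$. So the ratio (5) is moderate on $|s|\le32U$ whenever $U\operatorname{Im}\tau=O(n)$.

By (4), this condition holds and $D(iU)$ is moderate. Therefore $D$ is moderate on that disc. By Section 3.1, the entire function $D(s)\,x^TR_sx'$ is moderate on $|s|\le16U$ for moderate vectors $x,x'$.

## 4 General Course of Argument

### Problem Formulation

I will describe an optimal subspace by $O(n)$ numbers. A grid on those numbers would have $2^{O(n^2)}$ points. General methods for polynomial systems of degree $O(n)$ would take $n^{O(n)}$ steps. Both bounds are superpolynomial.

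### The Solution

**Idea 1.** An optimal subspace is coupled to its complement through a single direction. Two vectors therefore determine its projector.

**Idea 2.** Those vectors, and the risk, can be recovered from a bounded number of holomorphic functions.

**Idea 3.** The $j$th Taylor coefficient of such a function needs degree only $(n/j)^{O(1)}$. Since $\prod_{j\le n}(n/j)\le e^n$, the resulting system can be solved in time $2^{O(n)}$.

## 5 Equilibrium Equations of an Optimal Subspace

From now on, $V$ is a minimizer of $\mathcal R$. It exists by compactness.

### 5.1 The Gradient

Differentiating (1) produces a factor $1-s^2$, which cancels the denominator in $\mathcal E$. The result is
$$-2\,d\mathcal R=\operatorname{tr}(\Gamma\,dA)+2\gamma^Tdm,$$
$$\Gamma=\langle A(I-A^2)^{-1}R_s+sR_smm^TR_s\rangle,\qquad\gamma=\langle R_sm\rangle.$$
Both $\Gamma$ and $\gamma$ are real and moderate. Since $\nabla\ell(x)=(I-A^2)^{-1}(Ax+m)$, Eq. (3) gives
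$$\Lambda:=A\Gamma+m\gamma^T=\langle\mathbb E_s[\nabla\ell\,\nabla\ell^T]\rangle\succeq\varepsilon H(0)(A^2+mm^T).\tag{6}$$

I claim that $\Lambda^{-1}$ is moderate. Let $v$ be a unit vector and put $\zeta=|Av|+|m^Tv|$. Erasing the row, column and entry of $(A,m)$ in direction $v$ changes $\mathcal R$ by at most $2^{O(n)}\zeta$ and makes that feature pure noise.

There is a unit vector $u$, supported on the positive $e_i$, that is orthogonal to $V$, $EV$ and $\delta$. Replace the noise feature by $u$. This cannot increase any $\mathcal E(\theta)$, and it multiplies $H(0)$ by at most $(1-\Delta^2)^{1/4}$. The resulting pair belongs to the subspace obtained by exchanging $Wv$ for $u$. Optimality forces $\zeta$ to be substantial, which proves the claim.

### 5.2 Coupling of Rank One

Stationarity says that
$$EW\Gamma+\delta\gamma^T=W\Lambda.\tag{7}$$
By (6), the matrix obtained by stacking $\Gamma$ on $\gamma^T$ has rank $k$. Hence $(I-WW^T)[EW,\delta]$ has rank at most one. There are a unit vector $\nu\perp V$, a vector $y$ and a scalar $c$ such that
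$$EW=WA+\nu y^T,\qquad\delta=Wm+c\nu,\qquad\Gamma y+c\gamma=0.\tag{8}$$
Applying (2) to an eigenvector of the compression of $E$ to $V^\perp$ shows that $|y|+|c|$ is substantial.

Put $\hat y=Wy$ and $\Pi=WW^T$. Then
$$\Pi_{ij}=\frac{\nu_i\hat y_j-\hat y_i\nu_j}{e_i-e_j}\quad(i\ne j),\qquad\Pi\delta=\delta-(\nu^T\delta)\nu.\tag{9}$$
The second equation determines the diagonal. Thus $\Pi$ is quadratic in $(\nu,\hat y)$, with moderate coefficients.

### 5.3 The Discarded Spectrum

Let $Z$ be the orthogonal complement of $V$ and $\nu$. Let $(z_j,u_j)$ be the orthonormal eigenpairs of the compression $E_Z$, and put $w_j=(\nu^TEu_j)^2$.

Applying (2) to $u_j$ shows that $w_j$ is substantial. Applying it to the combination of two $u_j$ that is orthogonal to $E\nu$ shows that the $z_j$ have substantial gaps. Because of the appended coordinates, the extreme eigenvalues satisfy $z_-\le-\Delta$ and $z_+\ge\Delta$.

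For a unit $u\in Z$, orthonormalize $W+\alpha uv^T$. This changes $2\mathcal R$ by
$$\alpha^2v^T\bigl(\Lambda-(u^TEu)\Gamma\bigr)v+o(\alpha^2).$$
Therefore $\Lambda-z\Gamma\succeq0$ for $z\in[z_-,z_+]$. The eigenvalues of $\Gamma\Lambda^{-1}$ are real, and the reciprocals of the nonzero ones lie in $O=\mathbb R\setminus(z_-,z_+)$.

### 5.4 Coordinates as Values of Functions

Define
$$\lambda(t)=c+y^T(t-A)^{-1}m,\qquad\mu(t)=y^T(t-A)^{-1}y,\qquad Y(t)=t-\nu^TE\nu-\sum_j\frac{w_j}{t-z_j}.$$
Block inversion gives
$$G:=\nu^T(t-E)^{-1}\nu=\frac1{Y-\mu},\qquad g:=\delta^T(t-E)^{-1}\delta=m^T(t-A)^{-1}m+\lambda^2G.\tag{10}$$
The function $g$ depends only on the input.

Put $\varphi=1/\lambda$ and $\psi=\mu/\lambda$. Consider the map
$$M_t(x,\zeta)=(t-E)Wx-\zeta\delta,$$
whose values lie in the complex span of $V$ and $\nu$. By (7),
$$M_t(\Gamma\Lambda^{-1}v,\gamma^T\Lambda^{-1}v)=W(t\Gamma\Lambda^{-1}-I)v.$$
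Also, $M_t(y,c)$ has $\nu$-component $-|y|^2-c^2$. The matrix $\Gamma\Lambda^{-1}$ is similar to a symmetric matrix through $\Lambda^{1/2}$. Hence $\|M_t^{-1}\|\le2^{O(n)}/\operatorname{dist}(t,O)$ for $|t|\le4$.

The solutions of $M_t(x,\zeta)=\nu$ and $M_t(x,\zeta)=\hat y$ have $\zeta=-\varphi(t)$ and $\zeta=-\psi(t)$, respectively. So $\varphi$ and $\psi$ are holomorphic off $O$ and obey the same bound. Taking coordinate $i$ at $t=e_i$ yields
$$\nu_i=\delta_i\varphi(e_i),\qquad\hat y_i=\delta_i\psi(e_i)\qquad(z_-<e_i<z_+).\tag{11}$$

## 6 Weighted Polynomial Systems

Give each real variable $x_j$ a *weight* $1/N_j$, where $N_j\le n^{O(1)}$ is a positive integer, and a *cost* $\log(2N_j)$. A complex variable counts as two real ones. The weight of a monomial is the sum of the weights of its factors. The weight of a polynomial is the largest weight of its monomials.

### 6.1 Solving a System of Cost $O(n)$

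**Let $\Psi\ge0$ be a rational polynomial of weight $O(1)$ and bit length $2^{O(n)}$, in variables of total cost $O(n)$. Suppose that $\Psi(x^*)\le1$ at a point of size $2^{n^{O(1)}}$. Then a rational point with $\Psi\le3$ can be found in time $2^{O(n)}$.**

To prove this, let there be $M=O(n)$ variables and let the integer $w\ge1$ bound the weight. Add $\beta\sum_jx_j^{2wN_j}$ to $\Psi$, with $\beta>0$ so small that the addition is at most 1 at $x^*$. The new polynomial attains its minimum, which is at most 2. Its critical equations are
$$x_j^{2wN_j-1}=-\frac{\partial_j\Psi}{2\beta wN_j}.$$
The right side has weight at least $w$ below that of the left. The leading monomials are coprime, so the equations form a Gröbner basis. The quotient algebra has dimension $\prod_j(2wN_j-1)=2^{O(n)}$.

Its multiplication matrices involve monomials of weight at most $2wM+1$. There are at most
$$\binom{2wM+1+M}{M}\prod_jN_j=2^{O(n)}$$
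of these, and reductions have depth $O(M)$. The matrices can therefore be computed in time $2^{O(n)}$.

I now use a standard result. From the multiplication matrices of a zero-dimensional ideal, a rational univariate representation yields all real solutions to any prescribed number of bits. The time is polynomial in that number, the number of variables, the quotient dimension and the bit length (Rouillier, 1999; Basu et al., 2006, Chapter 12). A sufficiently accurate approximation to the minimizer has $\Psi\le3$.

### 6.2 Expressible Numbers

The algorithm will enumerate $2^{O(n)}$ guesses. In particular, it can guess $O(1)$ moderate numbers with negligible error. A number is *known* if it can be computed from the input and the guess.

A family of numbers is *expressible with weight $w$* if, for a correct guess, we can construct polynomials of weight at most $w$ that approximate them negligibly at one common point $x^*$. The variables must have total cost $O(n)$, and $x^*$ must have size $2^{n^{O(1)}}$. If no weight is stated, it is $O(1)$.

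Any $O(n)$ moderate numbers are expressible, by giving each its own variable. A bounded number of families can be merged. Linear combinations of $2^{O(n)}$ terms with known moderate coefficients preserve weight, and products of $O(1)$ moderate numbers add weights.

A point of the unit disc has *depth* $l$ if $2^{-l-1}<|z|\le2^{-l}$. Only depths $1\le l\le O(n)$ will be distinguished.

### 6.3 Rule 1: Taylor Series

**If $f$ is holomorphic and moderate on the unit disc, then its values at known points with $|z|\le2^{-l}$ are expressible with weight $O(l^{-4})$.**

Use the first $O(n)$ Taylor coefficients as variables. Give coefficient $j$ the weight $\lceil n/(j+1)\rceil^{-4}$. The total cost is $O(n)$, and for $|z|\le2^{-l}$ only the first $O(n/l)$ terms are needed. The same holds for $f'$.

### 6.4 Rule 2: Reciprocals

**Suppose that, for each $l$, there are $O(n)$ substantial and moderate numbers expressible with weight $O(l^{-4})$. Then their reciprocals are expressible with weight $O(l^{-2})$.**

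Divide the numbers with $2^i\le l<2^{i+1}$ into $\lceil n/2^i\rceil$ groups of size $O(4^i)$. For each group, introduce a variable of weight $4^{-i}$. Its value is the reciprocal of the product of the polynomials in the group.

An individual reciprocal is this variable times the other members of the group, which has weight $O(4^{-i})$. The cost is $\sum_i\lceil n/2^i\rceil\,O(i+1)=O(n)$.

### 6.5 Rule 3: Quotients

Let $a\le b\le1/8$, with $a$ substantial, and put
$$S=\{z:a/2<|z|<2b,\ |\arg z|<1/4\}.$$
Assume the following.

1. The function $f$ is holomorphic and moderate on $S$, and $\beta f\approx\alpha$ there, where the values of $\alpha$ are expressible.
2. Each $\beta(z)$ is a linear combination, with known moderate coefficients, of the values at $z$ of $O(1)$ functions as in Rule 1.
3. Some function $\omega$ as in Rule 1 has $\omega(0)$ substantial and satisfies $|\omega|\le2^{O(n)}|\beta|$ on $S$, up to negligible error.

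**Then the values of $f$ on $[a,b]$ are expressible.**

First I will find a ray on which $\omega$ is substantial. By Jensen's formula, $\omega$ has $O(n)$ zeros $\zeta_j$ in $|z|\le1/2$. Write $\omega=\omega_0\prod_j(z-\zeta_j)$. The maximum principle shows that $\omega_0$ is moderate. Consequently $\prod_j|\zeta_j|$ is substantial, and Harnack's inequality makes $\omega_0$ substantial on $|z|\le1/4$.

Moreover,
$$|re^{i\theta}-\zeta_j|\ge|\zeta_j|\,|\sin(\theta-\arg\zeta_j)|.$$
The average of $\sum_j\log|\sin(\theta-\arg\zeta_j)|$ over $|\theta|\le1/200$ is at least $-O(n)$. So $\omega$ is substantial along some such ray for $r\le1/4$. Guess its angle.

Cover $[a,b]$ by intervals $[x,1.01x]$. On each, interpolate $f$ from $O(n)$ nodes on $e^{i\theta}[x,1.01x]$, using the disc $|z-x|\le x/5$. At these nodes $\beta$ is substantial, and Rules 1 and 2 express $\alpha/\beta$. This proves the rule, which also applies to rotated sectors.

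## 7 A Description of the Optimal Projector

I will now show that **all entries of $\nu$, $\hat y$ and $\Pi$ are expressible.**

### 7.1 Four Holomorphic Coefficients

Guess the bandwidth $U$ of $V$ for a large constant $C$. Let $\langle\cdot\rangle_U$ be the functional of Section 3.3 with its integral restricted to $|u|\le U$. By (4), this changes its value on moderate functions negligibly. Except for $D$, which enters only through exact identities, the moderate bounds that multiply this error below do not depend on $C$.

Put $L(x)=c+y^T(I-A^2)^{-1}(x+Am)$. Under $\mathbb E_s$, it has mean $c+sy^TR_sm$ and variance $y^T(I-A^2)^{-1}R_sy$. In particular, $\mathbb E_0L^2\ge c^2+|y|^2$ is substantial. Define
$$r_j(t)=\Bigl\langle\frac{\mathbb E_s[L^j]}{1-st}\Bigr\rangle_U\quad(j=0,1,2),\qquad\hat r(t)=\frac{t\,r_0(t)}{1-t^2}.$$
For real $t$, we have $r_0(t)\approx\int_0^\infty p_q(tv)e^{-v}dv$ with $q=1$. So $r_0(t)$ is positive and substantial.

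The last equation of (8) becomes
$$\hat r(A)y+r_1(A)m\approx0.\tag{12}$$
Write $f[t,A]$ for the divided difference, so that $f(A)=f(t)-f[t,A](t-A)$. Define
$$\xi=(1-t^2)\bigl(\hat r[t,A]y+r_1[t,A]m\bigr),$$
$$P_0=t\,r_0,\qquad P_1=-(1-t^2)r_1,\qquad P_2=cP_0+m^T\xi,\qquad P_3=y^T\xi-cP_1.$$
For $|t|\le2$, these functions are holomorphic and moderate wherever $1-iut$ stays away from zero for $|u|\le U$.

Taking the product of (12) with a moderate vector $x$ gives
$$P_0\,y^Tx-P_1\,m^Tx\approx\xi^T(t-A)x.\tag{13}$$
Put $X=P_0Y-P_3$ and $\chi=P_1g+P_2$. Apply (13) with $x=(t-A)^{-1}m$ and $x=(t-A)^{-1}y$, and use (10). When $\operatorname{Im}t$ is substantial, the result is
$$P_0\mu\approx P_1\lambda+P_3,\qquad X\approx P_0/G+P_1\lambda,\qquad\chi\approx\lambda GX.\tag{14}$$

Next let $t=e_i\notin[z_-,z_+]$, and let $x^T$ be row $i$ of $W$. The eigenvector equations for $E$ give $(e_i-A)x=\nu_iy$ and $\hat y_i=Y(e_i)\nu_i$. Equation (13) then gives
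$$X(e_i)\nu_i\approx P_1(e_i)\delta_i.\tag{15}$$
Accordingly, define $\varphi^{\rm out}=P_1/X$ and $\psi^{\rm out}=YP_1/X$.

Finally, the divided difference of $t/(1-t^2)$ is $(1+ta)/((1-t^2)(1-a^2))$. Substitution into $P_3$ gives
$$X=t\,r_0\cdot(Y-c_0t-c_1)-(1-t^2)r_2,\tag{16}$$
where $c_0=y^T(I-A^2)^{-1}y$ and $c_1=y^TA(I-A^2)^{-1}y$. Since $A^2+yy^T=W^TE^2W\prec I$, we have $c_0<1$.

### 7.2 Factorization Near the Endpoints

Guess $z_\pm$, and use the guesses to choose discs $\mathcal D$ of radius $\rho$:

- If $z_+-z_-\le1/(32U)$, use one disc centered at 0, with $\rho=1/(4U)$.
- Otherwise, use two discs centered at $z_\pm$, with $\rho=\max(|z_\pm|,1/U)/128$.

In both cases the $P_j$ are holomorphic and moderate on the doubled disc $2\mathcal D$. In the second case, $2\mathcal D$ contains only one of $z_\pm$.

The function $X$ has residue $-z_jr_0(z_j)w_j$ at $z_j$. It therefore has a zero between any two consecutive positive poles in $2\mathcal D$. Choose one such zero $\zeta_j$ in each gap and put
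$$Q_+(t)=\frac{\prod_j(t-\zeta_j)}{\prod_{z_j>0,\ z_j\in2\mathcal D}(t-z_j)}.$$
Define $Q_-$ in the same way, with empty products equal to 1. Then $F=X/(Q_+Q_-)$ is holomorphic on $2\mathcal D$.

By interlacing, each nonconstant $Q_\pm$ has positive residues that sum to 1. Its reciprocal has the form $t-b_0-\sum_jb_j/(t-\zeta_j)$, where $|b_0|\le1$ and the $b_j$ in the sum are nonnegative with total at most 1. Hence $|F|\le2^{O(n)}|\operatorname{Im}t|^{-3}$, so $F$ is moderate on $\frac74\mathcal D$. Comparing residues shows that $F$ is substantial at each endpoint $z_\pm$ in $\mathcal D$.

The poles of $X$ have substantial gaps, and its residues at $z_\pm$ are substantial. Thus the $\zeta_j$ are at a substantial distance from $z_\pm$.

Choose known points $t_\pm\approx z_\pm\mp\eta$, with $\eta$ substantial but much smaller than $\Delta$ and $\rho$. For sufficiently small $\eta$, all $\zeta_j$ lie in $(t_-+\eta,t_+-\eta)$, and $FP_0$ is substantial at $t_\pm$.

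### 7.3 The Jump Equations

Let $f$ be $\varphi$ or $\psi$. On $\overline{\mathcal D}$, define
$$\Theta(t)=\begin{cases}F(t)f(t),&t_-<\operatorname{Re}t<t_+,\\F(t)f^{\rm out}(t),&\operatorname{Re}t\notin[t_-,t_+].\end{cases}$$
Each piece extends holomorphically across its boundary and is moderate on that boundary. For the outer pieces, this holds because $F/X=1/(Q_+Q_-)$ and the pole of $Y$ at $z_\pm$ cancels.

The jump $\mathcal J_f=F(f-f^{\rm out})$ is holomorphic and moderate at substantial distance from the real axis in $\frac32\mathcal D$. It is also holomorphic and moderate within $\eta/2$ of $t_\pm$. Equations (10) and (14) give
$$\chi\,\mathcal J_\varphi\approx FP_0,\qquad\chi\,\mathcal J_\psi\approx FP_3.\tag{17}$$

Apply Rule 3 in the vertical directions, on the disc of radius $\rho$ about $t_\pm$, with $\beta=\chi=P_1g+P_2$ and $\omega=FP_0$. This expresses the jumps on $\operatorname{Re}t=t_\pm$ at heights between $\eta/4$ and $\rho/8$. Rule 1, on $O(1)$ further discs, expresses them on the rest of these segments.

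Adding Cauchy's formulas for the pieces gives
$$\Theta(x)=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{\Theta(t)}{t-x}\,dt+\sum_\pm\frac{\pm1}{2\pi i}\int_{\mathcal D\cap\{\operatorname{Re}t=t_\pm\}}\frac{\mathcal J_f(t)}{t-x}\,dt,$$
with the segments oriented upward. The first term is holomorphic and moderate on $\frac34\mathcal D$, so Rule 1 applies. The other terms are negligibly close to Riemann sums of expressible values.

Thus $\Theta(x)$ is expressible for all $x\in\frac38\mathcal D$ at substantial distance from the vertical segments.

### 7.4 The Inner Coordinates

Give $\nu_i$ and $\hat y_i$ their own variables when $e_i$ is within $\Delta/3$ of $z_\pm$. For the other $e_i$ in $(z_-,z_+)$, Eq. (11) reduces the task to expressing $f(e_i)$. There are three regions.

**Near an endpoint.** Within $\min(\rho/8,(t_+-t_-)/4)$ of $t_\pm$, apply Rule 3 to $Ff=\Theta$, with $\beta=\omega=F$.

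**Above the bandwidth scale.** On $[1/U,t_+/4]$ and $[t_-/4,-1/U]$, put $s=1/t$. The functions $D(s)$, $D(s)\lambda(1/s)$ and $D(s)\mu(1/s)$ are holomorphic and moderate on $|s|\le8U$, and $D(0)=1$. Apply Rule 3 on this disc to
$$(D\lambda)\varphi=D,\qquad(D\lambda)\psi=D\mu,\qquad\omega=D.$$

**The remainder.** The remaining points are covered by $O(1)$ discs on whose doubles $f$ is holomorphic and moderate. Apply Rule 1.

### 7.5 The Outer Coordinates

I will treat $e_i>z_+$. The case $e_i<z_-$ follows by exchanging the classes.

Give the indices of the $N_0=C_1n$ largest $e_i$ their own variables. If an outer index remains, let $b>z_+$ be the $N_0$th largest $e_i$. The compression of $E$ to $\nu^\perp$ is $A\oplus E_Z$. By interlacing, $A$ has at least $N_0-1$ eigenvalues that are at least $b$.

Fix a small absolute constant $\sigma$. Since $\mathcal L(U)=O(n)$, a sufficiently large $C_1$ forces $b\le Ub\le\sigma$. In particular, $b\le\rho/8$.

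#### 7.5.1 Slow Variation

Let $q$ be $1$ or $L^2$. In coordinates that whiten $\sqrt{p_0p_1}/H(0)$, the Hessian of $\ell$ is $A$. Put $M=\lfloor N_0/2\rfloor-1$. There is a subspace of dimension $2M$ along which $q$ is constant and on which this Hessian is at least $b$. Condition on its orthogonal complement.

A term $h(\mathsf g+\beta)^2/2$, with $\mathsf g$ standard normal and $h\ge b$, has the law of $b\,\mathrm{Gamma}(1/2)$ plus an independent variable. This follows from the Poisson representation of the noncentral chi-square law and the self-decomposability of the gamma law. Hence the law of $\ell$, weighted by $q$, is the convolution of $b\,\mathrm{Gamma}(M)$ with a positive measure.

The gamma density $g_M$ has logarithmic derivative $(M-1)/v-1$. Outside the interval where this has modulus at most $\sigma$, the integral of $|g_M'|$ is $e^{-\Omega(\sigma^2M)}$. Equation (3) therefore gives
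$$b\,|p_q'(v)|\le\sigma p_q(v)+2^{O(n)}e^{-\Omega(\sigma^2M)}\le2\sigma p_q(v).$$
The last step uses the substantial lower bound on $p_q$ and a large $C_1$.

For $|\arg t|\le1$, the corresponding function $r_0$ or $r_2$ is negligibly close to $t^{-1}\int_0^\infty p_q(v)e^{-v/t}dv$. For $|t|\le8b$, this equals $p_q(0)(1+O(\sigma))$. Consequently
$$\varrho(t):=(1-t^2)\frac{r_2(t)}{r_0(t)}=\varrho_0\,(1+O(\sigma))$$
throughout this sector, for a substantial constant $\varrho_0>0$.

#### 7.5.2 At Most One Outer Zero

By (16), $X_1:=X/(tr_0)=Y-c_0t-c_1-\varrho/t$. On the convex set
$$\Omega=\{t:|\arg(t-z_+)|<1/2,\ |t|<4b\},$$
Cauchy's estimate for $\varrho'$ gives
$$X_1'(t)=1-c_0+\sum_j\frac{w_j}{(t-z_j)^2}+\frac{\varrho_0(1+O(\sigma))}{t^2}.$$
The real part is positive and substantial. Let $t_*$ minimize $|X_1|$ on $\overline\Omega$. Then
$$|X_1(t)|\ge\tfrac12|X_1(t)-X_1(t_*)|\ge2^{-O(n)}|t-t_*|.$$
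Thus $(t-t_*)f^{\rm out}$ is holomorphic and moderate in $\Omega$ at substantial distance from $z_+$.

Guess $t_*$. Apply Rule 3 to the right of $t_+$, with $\beta=\omega=F$, to
$$F\cdot(t-t_*)f^{\rm out}=(t-t_*)\Theta.$$
At most one $e_i$ is within $\Delta/3$ of $t_*$, and that index receives its own variables. For every other remaining index, $e_i-t_*$ and $X(e_i)$ are substantial. So (15) and $\hat y_i=Y(e_i)\nu_i$ express $\nu_i$ and $\hat y_i$.

All coordinates are now expressible. By (9), so is $\Pi$.

## 8 A Certificate for the Risk

Section 7 supplies polynomials $\tilde\nu$ and $\tilde\Pi$ that describe $V$ at one point $x^*$. I will now add constraints, nearly satisfied at $x^*$, such that **every approximate solution yields a subspace $V'$ with $\mathcal R(V')\le\mathcal R(V)+O(\varepsilon)$.**

In this section, $U$ is the bandwidth of $V$ for $C=1$. Guess $U$, $\tau$ and $\kappa$, and put $B(s)=D(s)m^TR_sm$. Also guess
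$$D(1),\quad D(-1),\quad D(iU),\quad B(0),\quad B(iU),\quad B'(iU).\tag{18}$$

### 8.1 The Projector and Its Resolvents

Impose $\tilde\Pi^2\approx\tilde\Pi$ and $\operatorname{tr}\tilde\Pi\approx k$. Since $\tilde\Pi$ is symmetric, it is negligibly close to the projector onto a $k$-dimensional subspace $V'$.

Take $O(n)$ equally spaced points $s_j$ on $[iU/2,iU]$, including $iU$. Put $E_j=(I-s_jE)^{-1}$, introduce a variable $\zeta_j$ of weight 1, and impose
$$(I-s_j\tilde\Pi E\tilde\Pi)S_j\approx\tilde\Pi,\qquad S_j:=\tilde\Pi\bigl(E_j-\zeta_jE_j\tilde\nu\tilde\nu^TE_j\bigr)\tilde\Pi.$$
At $x^*$, take $\zeta_j=1/(\nu^TE_j\nu)$, which is moderate. The middle factor then inverts the compression of $I-s_jE$ to $\nu^\perp$, so the constraint holds.

At any solution, $I-s_j\tilde\Pi E\tilde\Pi$ has an inverse of norm at most 1. Therefore $\operatorname{tr}(ES_j)$ and $\delta^TS_j\delta$ approximate $\operatorname{tr}(AR_{s_j})$ and $m^TR_{s_j}m$ *for $V'$*.

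### 8.2 The Determinant

Introduce polynomials $\tilde D,\tilde B$ in $s/(8U)$, with coefficient variables as in Rule 1. Constrain the coefficients to be moderate, and impose
$$\tilde D(0)=1,\qquad\tilde D'(s_j)\approx\tilde D(s_j)\bigl(\kappa-\operatorname{tr}ES_j\bigr),\qquad\tilde B(s_j)\approx\tilde D(s_j)\,\delta^TS_j\delta.$$
Require also that $\operatorname{tr}ES_j\approx\tau$ at $s_j=iU$, and that $\tilde D,\tilde B$ match the guesses (18). The Taylor polynomials of the functions $D,B$ of $V$ satisfy these constraints.

Consider any solution. For the rest of this section, let $D,B,H$ belong to $V'$, with the same $\kappa$. The constraint on $\tau$ and Eq. (5) show that $D^\circ=D/D(iU)$ is moderate on $|s|\le32U$. It is substantial on $[iU/2,iU]$, since there $\log|D^\circ|\ge-O(U\operatorname{Im}\tau)$.

The Wronskian of $\tilde D$ and $D^\circ$ is negligible at the $s_j$, and hence on the segment by interpolation. Integration gives $\tilde D\approx\tilde D(iU)D^\circ$ on the segment. A second interpolation extends this to $|s|\le2U$.

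At $s=0$ we obtain $1\approx\tilde D(iU)/D(iU)$. Hence $D$ is moderate and $\tilde D\approx D$ on $|s|\le2U$. Interpolation now gives $\tilde B\approx B$ as well.

By (1),
$$h(s):=\log H(s)=\frac{1+s}4\log D(1)+\frac{1-s}4\log D(-1)-\frac12\log D(s)-\frac{1-s^2}2\frac{B(s)}{D(s)}.\tag{19}$$
The numbers $D(\pm1)$ are substantial, since they are moderate and their product is $\det(I-A^2)$. It follows that $h(0)$, $h'(iU)$ and $\mathcal L(U)$ are known, and agree for $V$ and $V'$, up to negligible error. In particular, frequencies beyond $U$ contribute $O(\varepsilon)$ to $\mathcal R(V')$.

### 8.3 The Exponential

Put $\tilde h(s)=h(s)-s\,h'(iU)$. I claim that $\tilde h=O(n)$ on the sector $|\arg s-\pi/2|\le\pi/4$, $|s|\le2U$. Indeed,
$$h''(s)=\sum_j\frac{a_j^2}{2(1-sa_j)^2}+\sum_j\frac{m_j^2(1-a_j^2)}{(1-sa_j)^3}.$$
On the sector, this is $O(q(|s|))$, where
$$q(v)=\sum_j\frac{a_j^2}{1+v^2a_j^2}+\sum_j\frac{m_j^2(1-a_j^2)}{(1+v^2a_j^2)^{3/2}}.$$
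Two integrations bound $|\tilde h(s)-h(0)|$ by a constant times $\int_0^{2U}vq(v)\,dv=O(\mathcal L(U))$. This proves the claim.

Divide $[0,U]$, apart from an initial interval of negligible length, into $O(n)$ intervals with endpoint ratio $1.01$. On the imaginary axis, $|D|\ge1$. Rules 1 and 2, Eq. (19) and interpolation therefore express $h'$ near an interval of depth $l$ with weight $O(l^{-2})$. For each variable supplied by Rule 2, impose that its product with its group is $\approx1$. The expressions are then valid at every solution.

Integrating from 0 involves only greater depths. Hence, if $u$ is the right endpoint of an interval of depth $l$, the first $O(n)$ coefficients of
$$\tilde h\bigl(iu(1+z/2)\bigr)=\sum_jh_jz^j$$
have expressions of weight $O(l^{-2})$.

For $j+1<n/l^2$, replace $h_j$ by a new variable of weight $\lceil n/(j+1)\rceil^{-1}$, constrained to equal its expression. The cost is
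$$\sum_lO\bigl((n/l^2)\log(2l)\bigr)=O(n).$$
Every $h_j$ now has weight $O((j+1)/n)$.

Since $\tilde h=O(n)$ on $|z|\le1$, the series for $e^{\tilde h}$ may be truncated after $O(n)$ powers of $\tilde h$, and then at degree $O(n)$ in $z$. The error on the interval is negligible. Each remaining monomial $\prod_jh_j^{n_j}$ has $\sum_j(j+1)n_j=O(n)$, so its weight is $O(1)$.

Integrate these polynomials against the remaining, known factors in the formula for $\mathcal R$, using conjugate symmetry for negative frequencies, and add $\varepsilon H(0)$. The result is a polynomial $\widetilde{\mathcal R}$ of weight $O(1)$ such that
$$\widetilde{\mathcal R}=\mathcal R(V')+O(\varepsilon)$$
at every solution.

Finally, guess $\widetilde{\mathcal R}(x^*)$ and constrain $\widetilde{\mathcal R}$ to match it. Since $\widetilde{\mathcal R}(x^*)=\mathcal R(V)+O(\varepsilon)$, this completes the certificate.

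The main result can now be stated.

## Minimum-Error Feature Theorem

*There is a deterministic algorithm with the following guarantee. Its input consists of two Gaussian distributions on $\mathbb R^d$ with rational means and positive definite rational covariance matrices, positive rational priors, an integer $1\le k\le d$, and a rational $\varepsilon\in(0,1)$. It returns a rational basis of a $k$-dimensional subspace $\widehat V$ such that*
$$\operatorname{err}(\widehat V)\le\min_{\dim V=k}\operatorname{err}(V)+\varepsilon.$$
*Its running time is bounded by a fixed polynomial in the input length and $1/\varepsilon$.*

### Proof

Carry out the reduction in Section 3.2, stopping if an immediate case applies. Enumerate the guesses of Sections 7 and 8. These are two bandwidths and $O(1)$ moderate numbers, each to $O(n)$ bits, so there are $2^{O(n)}$ possibilities.

For each guess, construct the constraints of Section 8. They have weight $O(1)$, in variables of total cost $O(n)$, and can be expanded in time $2^{O(n)}$. Fix a tolerance small enough for the deductions in Section 8. Make the approximations at $x^*$ much more accurate than this tolerance. The bandwidth in Section 7 is chosen last and does not affect the tolerance.

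Divide each equation by its tolerance, and each coefficient of $\tilde D,\tilde B$ by a sufficiently large moderate bound. Let $\Psi$ be the sum of the squared moduli. For a correct guess, $\Psi(x^*)\le1$.

Section 6.1 finds a point with $\Psi\le3$. By Section 8, the leading $k$-dimensional eigenspace of $\tilde\Pi$ at this point has smoothed risk at most $\min\mathcal R+O(\varepsilon)$. The eigenvalue gap is nearly 1, so a sufficiently accurate rational basis can be computed.

Discard any guess for which the computation fails or exceeds its time bound. Evaluate $\mathcal R$ within $\varepsilon$ for each remaining candidate, by a Riemann sum using (1), and select the best. Delete the appended coordinates, complete the result to dimension $k$ if necessary, and undo the affine transformation.

By Sections 3.2 and 3.3, the error is within $O(\varepsilon)$ of the minimum. Rescaling $\varepsilon$ proves the theorem. ∎

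### Generalization of Proof

*In the same time, one can find $k$ features whose total variation distance is at least $1-\varepsilon$ times the maximum.*

For equal priors, $\operatorname{TV}(V)=1-2\operatorname{err}(V)$. In the unperturbed normal form, put $r=\|E\|+|\delta|$. Either a coordinate feature or the feature $\delta^Tx$ has total variation $\Omega(\min(r,1))$. If $r\ge\varepsilon/d$, apply the theorem with accuracy of order $\varepsilon^2/d$. If $r=0$, every subspace is optimal.

Suppose that $0<r<\varepsilon/d$. Expanding the densities to first order in $L^1$ gives, uniformly in $V$,
$$\operatorname{TV}(V)=\mathbb E\bigl|\tfrac12(\mathsf g^TA\mathsf g-\operatorname{tr}A)+m^T\mathsf g\bigr|+O(dr^2),\qquad\mathsf g\sim N(0,I_k).$$
The leading term is homogeneous in $(E,\delta)$. Scale $(E,\delta)$ so that $r=\varepsilon/d$, and solve the scaled instance. In both instances, the remainder is $O(\varepsilon)$ times the optimum. The same subspace is therefore within a factor $1-O(\varepsilon)$ of optimal for the original instance. ∎

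## 9 Final Remarks

I have shown that minimum-error linear feature extraction for two arbitrary Gaussian classes has a fully polynomial approximation scheme, with the number of features as part of the input.

The exponent of the polynomial is large, and I have not tried to make the algorithm practical. The guarantee is additive for the Bayes error and multiplicative for total variation. It does not give a relative approximation in polynomial time when the Bayes error is exponentially small. Whether the dependence on $1/\varepsilon$ can be made polylogarithmic is also left open.

## References

T. W. Anderson and R. R. Bahadur. Classification into two multivariate normal distributions with different covariance matrices. *Annals of Mathematical Statistics*, 33, 1962.

D. Bajović, B. Sinopoli, and J. Xavier. Sensor selection for event detection in wireless sensor networks. *IEEE Transactions on Signal Processing*, 59, 2011.

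S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

B. Chen and J. Kortje. Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827, 2024.

A. Dijksma, H. Langer, A. Luger, and Yu. Shondin. A factorization result for generalized Nevanlinna functions of the class $N_\kappa$. *Integral Equations and Operator Theory*, 36, 2000.

A. Dwivedi, S. Wang, and A. Tajer. Discriminant analysis under $f$-divergence measures. *Entropy*, 24, 2022.

K. Fukunaga. *Introduction to Statistical Pattern Recognition*. Academic Press, second edition, 1990.

S. Gugercin, A. C. Antoulas, and C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. *SIAM Journal on Matrix Analysis and Applications*, 30, 2008.

L. F. Guseman, B. C. Peters, and H. F. Walker. On minimizing the probability of misclassification for linear feature selection. *Annals of Statistics*, 3, 1975.

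B. Hanzon and D. Jibetean. Global minimization of a multivariate polynomial using matrix methods. *Journal of Global Optimization*, 27, 2003.

T. T. Kadota and L. A. Shepp. On the best finite set of linear observables for discriminating two Gaussian signals. *IEEE Transactions on Information Theory*, 13, 1967.

T. Kailath and A. H. Sayed. Displacement structure: theory and applications. *SIAM Review*, 37, 1995.

M. Loog and R. P. W. Duin. Linear dimensionality reduction via a heteroscedastic extension of LDA: the Chernoff criterion. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 26, 2004.

D. W. Peterson and R. L. Mattson. A method of finding linear discriminant functions for a class of performance criteria. *IEEE Transactions on Information Theory*, 12, 1966.

F. Rouillier. Solving zero-dimensional systems through the rational univariate representation. *Applicable Algebra in Engineering, Communication and Computing*, 9, 1999.

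L. Rueda and M. Herrera. Linear dimensionality reduction by maximizing the Chernoff distance in the transformed space. *Pattern Recognition*, 41, 2008.
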